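# THE SHARP EXPONENT OF SPECTRAL NORM SENSITIVITY FOR POSITIVE SEMIDEFINITE PROGRAMS WITH HESSIANS NEAR THE IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far Matsumoto's strong stability theorem can be made uniform in the matrix order $n$. We consider positive semidefinite programs without equality constraints whose Hessian is within $\varepsilon\in(0,1)$ of the identity, in the operator norm induced by the spectral norm. In the spectral norm, the worst Lipschitz constant of the solution as a function of the cost matrix has order $n^{\arcsin(\varepsilon)/\pi}$, up to a factor $\log n$. A least squares problem with two weights attains this exponent. In the Schatten $q$-norm, $q\ge2$, a bound independent of $n$ holds for this class exactly when $\sin(\pi/q)>\varepsilon$. The upper bounds follow from the best dimension-free Lipschitz constant $1/\sin(\pi/p)$ of the projection onto the semidefinite cone in the Schatten $p$-norm, $1<p<\infty$, which we also determine.

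**Keywords:** Nonlinear programming, semidefinite programming, strong stability, Schatten norms

## 1. Introduction

This section describes the programs and the question to be studied. The following notation is used throughout:

- $S(n)$, $S_+(n)$ : the real symmetric $n\times n$ matrices, and the positive semidefinite ones among them,
- $E$, $O$ : the identity matrix and the zero matrix,
- $A\bullet B=\operatorname{tr}(A^TB)$,
- $Z^+$ : the projection of $Z\in S(n)$ onto $S_+(n)$, and $Z^-=Z-Z^+$,
- $\|Y\|_q$ : the $\ell_q$ norm of the singular values of $Y$, so that $q=1,2,\infty$ give the trace, Frobenius and spectral norms,
- $q'$ : the exponent with $1/q+1/q'=1$,
- $\operatorname{Lip}_q(\Phi)=\sup_{Y\ne Y'}\|\Phi(Y)-\Phi(Y')\|_q/\|Y-Y'\|_q$ for $\Phi:S(n)\to S(n)$,
- $\gamma(\varepsilon)=\arcsin(\varepsilon)/\pi\in(0,1/2)$ for $0<\varepsilon<1$.

A nonlinear positive semidefinite program minimizes a $C^2$ function on $S_+(n)$ subject to finitely many $C^2$ equations. We work with the subclass that has no equations, and we take the cost matrix $C\in S(n)$ as the parameter:

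$$\mathbf{Pro}(f,C)\qquad \text{minimize } f(X)-C\bullet X\quad\text{subject to } X\in S_+(n).$$

In Kojima's terminology [11], a stationary solution is strongly stable if it persists, remains locally unique and moves continuously under small $C^2$ perturbations. Matsumoto [13, Theorem 2.21] proved this property for semidefinite programs under linear independence, transversality, and positive definiteness of the Hessian of the Lagrangian on a subspace. Sun [17] later characterized Lipschitz stability of the primal-dual solution at local minimizers, and [3] and [12] proved its equivalence with the Aubin property; see also [16]. These theorems concern a fixed $n$, for which the choice of norm is immaterial.

For large $n$ the norm matters, since errors in matrix data are often small in the spectral norm without being small in the Frobenius norm. Suppose that the Hessian of $f$ is within $\varepsilon<1$ of the identity as an operator on $(S(n),\|\cdot\|_\infty)$. The solution is then Lipschitz in $C$ with constant $1/(1-\varepsilon)$ in the Frobenius norm, and hence with constant $\sqrt n/(1-\varepsilon)$ in the spectral norm. For the analogous program on the nonnegative orthant, the constant in the maximum norm is at most $1/(1-\varepsilon)$.

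The closest earlier results concern $\varepsilon=0$, where the solution map is essentially $C\mapsto C^+$. By Kato [10] and Davies [4], its Lipschitz constant in the spectral norm is unbounded, of order $\log n$. For $1<p<\infty$ its constant in $\|\cdot\|_p$ is bounded in $n$ [4], and is of order $p^2/(p-1)$ [2]. Combined with the perturbation argument that Meyers [14] used for elliptic equations, this gives an upper bound $n^{O(\varepsilon)}$ for small $\varepsilon$. We know of no earlier lower bound that is a power of $n$ under this hypothesis.

We show that for every $\varepsilon\in(0,1)$ the worst loss is a power of $n$, with exponent exactly $\gamma(\varepsilon)$ (Theorem 2.3). Even on bounded data, the class has no modulus of continuity in the spectral norm that is independent of $n$ (Theorem 2.4).

Two lemmas close this section. The first is standard. For the named matrix inequalities used in this paper, see [1].

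**Lemma 1.1.** *Let $1\le q\le\infty$.*

*(i) If a self-adjoint operator $\mathcal K$ on $S(n)$ satisfies $\|\mathcal KY\|_\infty\le\varepsilon\|Y\|_\infty$ for all $Y$, then $\|\mathcal KY\|_q\le\varepsilon\|Y\|_q$ for all $Y$.*

*(ii) If a Lipschitz map $\Phi:S(n)\to S(n)$ is a gradient, then $\operatorname{Lip}_q(\Phi)=\operatorname{Lip}_{q'}(\Phi)$.*

*Proof:* The norms $\|\cdot\|_q$ and $\|\cdot\|_{q'}$ are dual on $S(n)$, so a self-adjoint operator has the same norm for both. This gives (i) for $q=1$. The sum of the $j$ largest singular values of $Y$ is the minimum of $\|Y_1\|_1+j\|Y_2\|_\infty$ over symmetric decompositions $Y=Y_1+Y_2$. Hence this sum for $\mathcal KY$ is at most $\varepsilon$ times the sum for $Y$, and Ky Fan's dominance theorem gives (i).

If $\Phi$ is smooth, (ii) holds because its derivatives are self-adjoint. The general case follows by mollification, which preserves gradients and does not increase Lipschitz constants. ∎

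The proof of [13, Theorem 2.21] uses the inequality $(Z^+-W^+)\bullet(Z^--W^-)\ge0$. The next lemma strengthens it from the trace to every eigenvalue.

**Lemma 1.2.** *Let $Z,W\in S(n)$, $A=Z^+-W^+$ and $B=Z^--W^-$. Then all eigenvalues of $AB$ are real and nonnegative.*

*Proof:* We have $AB=Z^+(-W^-)+W^+(-Z^-)$. Let $\mathcal U$ and $\mathcal V$ be the ranges of $Z^+$ and $W^+$. Since $Z^-$ vanishes on $\mathcal U$, the matrix $AB$ leaves $\mathcal U$ invariant and agrees there with $Z^+(-W^-)$. This is a product of two positive semidefinite matrices, so its eigenvalues lie in $[0,\infty)$.

The same argument applies to $\mathcal V$. Hence the eigenvalues of $AB$ on $\mathcal U+\mathcal V$ lie in $[0,\infty)$. Since $AB$ maps $\mathbf R^n$ into $\mathcal U+\mathcal V$, its remaining eigenvalues are zero. ∎

## 2. Stability of Stationary Solutions of the Program $\mathbf{Pro}(f,C)$ in Schatten Norms

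In this section we state the two main theorems, prove a sharp matrix inequality from Lemma 1.2, and construct the examples.

**Condition 2.1.** The number $\varepsilon$ lies in $(0,1)$, the function $f$ is of class $C^2$ on $S(n)$, and
$$\|D^2f(X)Y-Y\|_\infty\le\varepsilon\|Y\|_\infty\qquad(X\in S_+(n),\ Y\in S(n)).$$

By Lemma 1.1, the eigenvalues of $D^2f(X)$ then lie in $[1-\varepsilon,1+\varepsilon]$. Thus $\mathbf{Pro}(f,C)$ has a unique stationary solution $X_f(C)$. It satisfies all hypotheses of [13, Theorem 2.21], the constraint qualifications being automatic. As in [13], $X=X_f(C)$ holds if and only if $X=Z^+$ for some $Z\in S(n)$ with
$$Df(Z^+)+Z^-=C.\tag{1}$$

**Definition 2.2.** Put $L_q(f)=\operatorname{Lip}_q(X_f)$. For even $n$ and a symmetric orthogonal matrix $R$ of trace zero, put
$$f_\varepsilon(X)=\tfrac12\,X\bullet(X+\varepsilon RXR).$$

The map $X_f$ is the gradient of $C\mapsto\max_{X\in S_+(n)}(C\bullet X-f(X))$, and it is Lipschitz by strong convexity. Hence $L_q(f)=L_{q'}(f)$, and it suffices to consider $q\ge2$.

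The function $f_\varepsilon$ satisfies Condition 2.1. All admissible $R$ are orthogonally similar, so $L_q(f_\varepsilon)$ does not depend on $R$. For $R=\operatorname{Diag}(E,-E)$, the program $\mathbf{Pro}(f_\varepsilon,C)$ minimizes
$$\sum_{i,j}w_{ij}(x_{ij}-c_{ij}/w_{ij})^2$$
over $S_+(n)$, where $w_{ij}=1+\varepsilon$ on the two diagonal blocks and $w_{ij}=1-\varepsilon$ elsewhere. It is thus a weighted nearest semidefinite matrix problem.

**Theorem 2.3.** *Let $0<\varepsilon<1$, $\gamma=\gamma(\varepsilon)$ and $2\le q\le\infty$.*

*(i) If $q<1/\gamma$, every $f$ satisfying Condition 2.1 has*
$$L_q(f)\le\frac1{\sin(\pi/q)-\varepsilon}.$$

*(ii) If $q\ge1/\gamma$, every $f$ satisfying Condition 2.1 has*
$$L_q(f)\le\frac{2(1+\log n)}{1-\varepsilon}\,n^{\gamma-1/q}.$$

*(iii) If $n$ is a multiple of $4$, then*
$$L_q(f_\varepsilon)\ge\tfrac1{11}\,n^{\gamma-1/q}.$$
*Moreover, $L_{1/\gamma}(f_\varepsilon)\to\infty$ as $n\to\infty$ through multiples of $4$.*

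For example, weights in the ratio $3:1$ correspond to $\varepsilon=1/2$. The spectral exponent is then $1/6$, and for $q\ge2$ the Lipschitz constant is bounded in $n$ exactly when $q<6$.

The proof of (iii) uses perturbations that are infinitesimal relative to the data. The second theorem obtains almost the same exponent with bounded data and a fixed displacement of the solution.

**Theorem 2.4.** *Let $0<\varepsilon<1$ and $0<\gamma_0<\gamma(\varepsilon)$. There is $\delta>0$ such that, for infinitely many $n$, some quadratic form $f$ satisfying Condition 2.1 and some $C_1,C_2\in S(n)$ have*
$$\|C_1\|_\infty,\|C_2\|_\infty\le1,\qquad\|C_1-C_2\|_\infty\le n^{-\gamma_0},\qquad\|X_f(C_1)-X_f(C_2)\|_\infty\ge\delta.$$

By Theorem 2.3(ii), this statement is false for $\gamma_0>\gamma(\varepsilon)$.

The proofs require three auxiliary results. For $z=\rho e^{i\theta}$ with $|\theta|\le\pi$, write $\operatorname{Re}z^r=\rho^r\cos r\theta$. Part (ii) of the next lemma is known from the work of Verbitsky and Essén on conjugate functions [5]. Part (iii) is a variant of the inequality of Hollenbeck and Verbitsky [9].

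**Lemma 2.5.** *Let $1<r<2$, $\alpha=\pi/(2r)$ and $\nu=\sin\alpha/\cos^{r-1}\alpha$.*

*(i) There is $c_r>0$ such that, for all complex $z$,*
$$\int_0^\infty\bigl(t\operatorname{Re}z-\log|1+tz|\bigr)\,t^{-r-1}\,dt=c_r\operatorname{Re}z^r.$$

*(ii) If $\operatorname{Re}z\ge0$, then $|z|^r+\tan\alpha\,\operatorname{Re}z^r\le(\operatorname{Re}z/\cos\alpha)^r$.*

*(iii) For all complex $z$, $\;|1-z|^2+(2\nu/r)\operatorname{Re}z^r\ge\sin^2\alpha$.*

*Proof:* (i) The integral $\int_0^\infty(tz-\log(1+tz))t^{-r-1}dt$ is holomorphic off $(-\infty,0]$. By scaling, it equals $c_rz^r$ for $z>0$, where $c_r>0$. The same identity therefore holds on the slit plane, and we take real parts. The case $z<0$ follows by monotone convergence as $\operatorname{Im}z\downarrow0$, and $z=0$ is trivial.

For the other parts we use the function $h(x)=x\cot x$. It is strictly concave on $(0,\pi)$, because $h''(x)=2(h(x)-1)/\sin^2x<0$.

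(ii) We must show that $\chi(\theta)=(\cos\theta/\cos\alpha)^r-\tan\alpha\cos r\theta$ is at least $1$ on $[0,\pi/2]$. On the open interval put
$$g(\theta)=\frac{\sin r\theta}{\sin\theta\cos^{r-1}\theta}=2^{r-1}\sin r\theta\,\sin^{r-2}\theta\,\sin^{1-r}2\theta.$$
Concavity gives $\theta(\log g)'=h(r\theta)-(2-r)h(\theta)-(r-1)h(2\theta)>0$. Since
$$\chi'(\theta)=r\tan\alpha\,\sin\theta\cos^{r-1}\theta\,\bigl(g(\theta)-g(\alpha)\bigr),$$
the minimum of $\chi$ is $\chi(\alpha)=1$.

(iii) Denote the left side by $\varphi(z)$. It is continuous, coercive and invariant under conjugation, so it has a minimizer $\rho e^{i\theta}$ with $0\le\theta\le\pi$. We have $\rho>0$, since $\varphi(e^{i\alpha}\cos\alpha)=\sin^2\alpha<\varphi(0)$. With $u=\nu\rho^{r-1}$,
$$\partial_\theta\varphi=2\rho(\sin\theta-u\sin r\theta),\qquad \partial_\rho\varphi=2(\rho-\cos\theta+u\cos r\theta).$$
The first derivative is positive on $[\pi/r,\pi]$, so the minimizer has $\theta<\pi/r$. On $(0,\pi/r)$ put
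$$k(\theta)=\sin\theta\,\sin^{r-2}(r\theta)\,\sin^{1-r}((r-1)\theta).$$
Because $(2-r)r+(r-1)^2=1$, concavity gives
$$\theta(\log k)'=h(\theta)-(2-r)h(r\theta)-(r-1)h((r-1)\theta)>0.$$
Thus $k$ is strictly increasing. Also $k(\alpha)=\nu$.

Suppose that the minimizer has $\theta=0$. Then $\partial_\theta^2\varphi\ge0$ and $\partial_\rho\varphi=0$ give $u\le1/r$ and $\rho=1-u$. Hence $\nu=u\rho^{1-r}\le r^{r-2}(r-1)^{1-r}=k(0+)$, a contradiction.

Therefore $\theta>0$ and both partial derivatives vanish. This yields $u=\sin\theta/\sin r\theta$ and $\rho=\sin((r-1)\theta)/\sin r\theta$, so $\nu=k(\theta)$. It follows that $\theta=\alpha$ and $\rho=\cos\alpha$, and the minimum is $\sin^2\alpha$. ∎

The constant in the next proposition is that of the scalar Riesz projection [9]. The use of determinants follows the theory of Volterra operators [7].

**Proposition 2.6.** *Let $A,B\in S(n)$, and suppose that all eigenvalues of $AB$ are real and nonnegative. Then*
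$$\sin(\pi/p)\,\|A\|_p\le\|A+B\|_p\qquad(2\le p<\infty).$$

*Proof:* Put $H=A+B$. After an orthogonal change of basis, $AB=AH-A^2$ is upper triangular with diagonal part $\Lambda\in S_+(n)$. By continuity in $p$, it is enough to treat the following two cases.

(a) Let $2<p<4$ and $r=p/2$, so that $\alpha=\pi/p$ in Lemma 2.5. Put $Q=(A^2+\Lambda)^{1/2}$. Since $Q^2-A^2\in S_+(n)$, we have $\|A\|_p\le\|Q\|_p$, and $A=Q\Gamma$ for a real matrix $\Gamma$ with $\|\Gamma\|_\infty\le1$. With $Y=\Gamma H$, the matrix
$$N=Q^2-QY=\Lambda-AB$$
is nilpotent.

Now pass to an orthonormal basis in which $Q=\operatorname{Diag}(b_1,\dots,b_n)$, and define the complex numbers
$$\sigma_j=y_{jj}+i\Bigl(\sum_{l\ne j}y_{jl}^2\Bigr)^{1/2},\qquad z_j=b_j^2-b_j\sigma_j.$$
For $t>0$, the $j$th row of $E+tN$ has Euclidean length $|1+tz_j|$. Hadamard's inequality gives
$$1=\det(E+tN)\le\prod_j|1+tz_j|.$$
Moreover $\sum_j\operatorname{Re}z_j=\operatorname{tr}N=0$. Hence $\sum_j\operatorname{Re}z_j^r\le0$ by Lemma 2.5(i).

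For each $j$ with $b_j>0$, apply Lemma 2.5(iii) to $z_j/b_j^2$ and multiply by $b_j^p$. Indices with $b_j=0$ have $z_j=0$ and contribute nothing. Summation and Hölder's inequality give
$$\sin^2(\pi/p)\,\|Q\|_p^p\le\sum_jb_j^{p-2}|\sigma_j|^2\le\|Q\|_p^{p-2}\Bigl(\sum_j|\sigma_j|^p\Bigr)^{2/p}.$$
The numbers $|\sigma_j|^2$ are the diagonal entries of $YY^T$. Since $p\ge2$, convexity gives $\sum_j|\sigma_j|^p\le\|Y\|_p^p\le\|H\|_p^p$. Thus $\sin(\pi/p)\|Q\|_p\le\|H\|_p$, as required.

(b) Let $p>4$ and $r=p/(p-2)\in(1,2)$, so that $\cos\alpha=\sin(\pi/p)$. We work in the basis in which $AB$ is upper triangular. Put $P=(A^2)^{(p-2)/2}$, and let $Y$ be the upper triangular matrix with $Y+Y^T=2P$. Its diagonal is nonnegative, so $\operatorname{tr}(ABY)\ge0$. By Hölder's inequality,
$$\|A\|_p^p=\operatorname{tr}(A^2Y)\le\operatorname{tr}(AHY)\le\|A\|_p\|H\|_p\|Y\|_r.\tag{2}$$

Let $a_j$ be the eigenvalues of $P$ and $s_j$ the singular values of $Y$, both in decreasing order. The Fan–Hoffman inequality gives $0\le a_j\le s_j$. We can therefore choose complex numbers $z_j$ with $\operatorname{Re}z_j=a_j$ and $|z_j|=s_j$.

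Fiedler's inequality [6] states that $\det(M_1+M_2)\ge\prod_j(\lambda_j(M_1)+\lambda_j(M_2))$ for $M_1,M_2\in S_+(n)$, where both lists of eigenvalues are decreasing. For $t>0$ it gives
$$\prod_j(1+ty_{jj})^2=\det(E+2tP+t^2Y^TY)\ge\prod_j(1+2ta_j+t^2s_j^2)=\prod_j|1+tz_j|^2.$$
Moreover $\sum_jy_{jj}=\sum_j\operatorname{Re}z_j$. By Lemma 2.5(i), $\sum_j\operatorname{Re}z_j^r\ge\sum_jy_{jj}^r\ge0$. Summing Lemma 2.5(ii) over $j$, we obtain
$$\|Y\|_r\le\frac{\|P\|_r}{\cos\alpha}=\frac{\|A\|_p^{p-2}}{\sin(\pi/p)}.$$
Substitution in (2) finishes the proof. ∎

For the lower bound we need a triangular matrix that is close to a normal one in the trace norm. It is a finite version of the functions $((1+z)/(1-z))^\beta$, which are the classical test functions for the Riesz projection; see [8] and [9].

**Lemma 2.7.** *Let $m$ be even and $0<\beta<1$. There are real $m\times m$ matrices $T,M,U$ with the following properties.*

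*(i) $T$ is lower triangular with unit diagonal, $M\in S_+(m)$, and $U$ is orthogonal, skew-symmetric and commutes with $M$.*

*(ii) The matrix $T_0=M\bigl(\cos(\pi\beta/2)E+\sin(\pi\beta/2)U\bigr)$ satisfies $\|T-T_0\|_1\le3m^\beta$.*

*(iii) $m^{-\beta}\|T_0\|_{1/\beta}\to\infty$ as $m\to\infty$.*

*Proof:* Let $J$ be the skew-symmetric matrix with entries $\operatorname{sign}(j-l)$. If $\omega^m=-1$, the vector $(\omega^j)_j$ is an eigenvector of $J$ with eigenvalue $(\omega+1)/(\omega-1)$. The singular values of $J$ are therefore $|\cot((2j-1)\pi/(2m))|$ for $1\le j\le m$. They are nonzero because $m$ is even, and $\|J\|_1/m\to\infty$.

Put $|J|=(J^TJ)^{1/2}$, $U=J|J|^{-1}$ and $M=|J|^\beta$. Then $\|T_0\|_{1/\beta}=\|J\|_1^\beta$, which proves (iii).

If a real matrix $Y$ satisfies $Y+Y^T\in S_+(m)$, then $\|(tE+Y)^{-1}\|_\infty\le1/t$ for $t>0$. Its fractional power is given by the convergent integral
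$$Y^\beta=\frac{\sin\pi\beta}{\pi}\int_0^\infty t^{\beta-1}\bigl(E-t(tE+Y)^{-1}\bigr)\,dt,$$
which acts on each eigenvector by the principal $\beta$th power of the eigenvalue. In particular $J^\beta=T_0$.

Let $e$ be the vector of ones, and put $V=J+ee^T$ and $T=V^\beta$. The matrix $V$ is lower triangular with unit diagonal, and hence so is $T$. This proves (i).

The difference
$$(tE+J)^{-1}-(tE+V)^{-1}=(tE+J)^{-1}ee^T(tE+V)^{-1}$$
has rank one. Its trace norm therefore equals its spectral norm, which is at most $\min\{2/t,\,m/t^2\}$. Splitting the integral at $t=m$ gives
$$\|T-T_0\|_1\le\frac{\sin\pi\beta}{\pi}\Bigl(\frac2\beta+\frac1{1-\beta}\Bigr)m^\beta\le3m^\beta.\qquad∎$$

**Proof of Theorem 2.3:**

(i) Let $Z$ and $W$ solve (1) for $C$ and $C'$, and put $A=Z^+-W^+$ and $B=Z^--W^-$. Subtracting the two equations gives
$$C-C'=A+B+\mathcal KA,$$
where $\mathcal K$ is the average of $D^2f-\mathrm{Id}$ over the segment from $W^+$ to $Z^+$. By Lemma 1.2, Proposition 2.6 and Lemma 1.1(i),
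$$\sin(\pi/q)\|A\|_q\le\|A+B\|_q\le\varepsilon\|A\|_q+\|C-C'\|_q.\tag{3}$$
Since $2\le q<1/\gamma$ implies $\sin(\pi/q)>\varepsilon$, assertion (i) follows.

(ii) Put $\theta=1/(1+\log n)$ and define $p$ by $1/p=(1-\theta)\gamma+\theta/2$. Then $2\le p<1/\gamma\le q$. Concavity of the sine gives $\sin(\pi/p)-\varepsilon\ge\theta(1-\varepsilon)$, and we have $n^{1/p-\gamma}\le\sqrt e<2$. Comparison of the two norms and part (i) now give
$$L_q(f)\le n^{1/p-1/q}L_p(f)\le\frac{2n^{\gamma-1/q}}{\theta(1-\varepsilon)}.$$

(iii) Let $n=2m$ with $m$ even. Put $\beta=1-\gamma$ and $c=\cos\pi\gamma>0$, and take $T,M,U,T_0$ from Lemma 2.7. For a real $m\times m$ matrix $Y$, write
$$[Y]=\begin{pmatrix}O&Y\\Y^T&O\end{pmatrix}\in S(n).$$
The matrices $R_1=[E]$ and $R_2=[U]$ are symmetric and orthogonal, and they anticommute. Hence $R=(R_1-R_2)/\sqrt2$ is symmetric and orthogonal, has trace zero, and satisfies
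$$RR_1R=-R_2,\qquad RR_2R=-R_1.$$
We use this $R$ in $f_\varepsilon$.

Put $A=[T]$ and $B=c[T^T]$. We first show that
$$\|A\|_p\le L_p(f_\varepsilon)\,\|A+\varepsilon RAR+B\|_p\qquad(1\le p\le\infty).\tag{4}$$
By (1), this inequality holds when $(A,B)$ is replaced by any pair $(Z^+-W^+,Z^--W^-)$. It therefore holds for limits of positive multiples of such pairs. For $s>1$, take
$$W=\operatorname{Diag}(s,s^2,\dots,s^m,-cs,-cs^2,\dots,-cs^m),\qquad Z=W+t[T+cT^T].$$
The map $Z\mapsto Z^+$ is differentiable at the nonsingular matrix $W$, and its derivative is entrywise multiplication by the divided differences of $x\mapsto\max\{x,0\}$. Thus, as $t\downarrow0$, the quotient $(Z^+-W^+)/t$ tends to $[Y]$ with
$$y_{jl}=\frac{s^j}{s^j+cs^l}\,(T+cT^T)_{jl}.$$
As $s\to\infty$, the fraction tends to $1$, $1/(1+c)$ or $0$ according as $j>l$, $j=l$ or $j<l$. Hence $Y\to T$. The two difference quotients add up to $A+B$, so the corresponding limit of $(Z^--W^-)/t$ is $B$. This proves (4).

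Next we show that the matrix on the right of (4) vanishes when $T$ is replaced by $T_0$. Put $\sigma=\sin(\pi\gamma/2)$, $\tau=\cos(\pi\gamma/2)$ and $\tilde M=\operatorname{Diag}(M,M)$. The matrix $\tilde M$ commutes with $R_1$ and $R_2$, and
$$A_0:=[T_0]=\tilde M(\sigma R_1+\tau R_2),\qquad B_0:=c[T_0^T]=c\tilde M(\sigma R_1-\tau R_2).$$
Since $1+c=2\tau^2$, $1-c=2\sigma^2$ and $\varepsilon=2\sigma\tau$, we get
$$A_0+B_0=\varepsilon\tilde M(\tau R_1+\sigma R_2)=-\varepsilon RA_0R.$$
Lemma 2.7(ii) and $\varepsilon+c\le\sqrt2$ therefore give
$$\|A+\varepsilon RAR+B\|_1\le2(1+\varepsilon+c)\|T-T_0\|_1\le15m^\beta.\tag{5}$$

On the other hand, $\|A\|_1=2\|T\|_1\ge2\operatorname{tr}T=2m$. From (4), (5) and duality,
$$L_\infty(f_\varepsilon)=L_1(f_\varepsilon)\ge\tfrac2{15}m^\gamma\ge\tfrac1{11}n^\gamma.$$
The first assertion follows because $L_\infty(f_\varepsilon)\le n^{1/q}L_q(f_\varepsilon)$.

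Finally, $1/\beta$ is conjugate to $1/\gamma$, and $\|\cdot\|_{1/\beta}\le\|\cdot\|_1$. By (4), (5) and Lemma 2.7,
$$L_{1/\gamma}(f_\varepsilon)=L_{1/\beta}(f_\varepsilon)\ge\frac{\|T_0\|_{1/\beta}-3m^\beta}{15m^\beta}\longrightarrow\infty.\qquad∎$$

**Corollary 2.8.** *For $1<p<\infty$ and $Z,W\in S(n)$,*
$$\|Z^+-W^+\|_p\le\frac{\|Z-W\|_p}{\sin(\pi/p)}.$$
*No smaller constant is valid for all $n$.*

*Proof:* The projection is the gradient of $\frac12\|Z^+\|_2^2$, so by Lemma 1.1(ii) we may assume $p\ge2$. The inequality follows from Lemma 1.2 and Proposition 2.6.

Suppose that it held for all $n$ with a number $a>\sin(\pi/p)$ in the denominator. Necessarily $a\le1$. Choose $\varepsilon$ with $\sin(\pi/p)<\varepsilon<a$. The argument for (3) gives $L_p(f_\varepsilon)\le1/(a-\varepsilon)$. This contradicts Theorem 2.3(iii), since $\gamma(\varepsilon)>1/p$. ∎

**Remark 2.9.** If $Y_1$ is lower triangular and $Y_2$ is strictly upper triangular, then $[Y_1][Y_2]$ is nilpotent. Proposition 2.6 and duality therefore bound the triangular truncation of real matrices by $1/\sin(\pi/p)$ in $\|\cdot\|_p$, for $1<p<\infty$. For $p=4$ this bound appears in Neuwirth and Ricard [15]. We do not know a reference for general $p$.

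**Proof of Theorem 2.4:**

We join copies of the example of Theorem 2.3(iii) at decreasing scales, so that the displacement at each scale supplies the perturbation for the next larger one.

Choose $\varepsilon_1\in(0,\varepsilon)$ with $\gamma(\varepsilon_1)>\gamma_0$, and put $\eta=(\varepsilon-\varepsilon_1)/3$. Fix a multiple $k$ of $4$ so large that $\eta k^{\gamma(\varepsilon_1)}/12>k^{\gamma_0}$. Consider $f_{\varepsilon_1}$ on $S(k)$, with its matrix $R$. Its solution map is positively homogeneous. By Theorem 2.3(iii) there are $C,C'\in S(k)$, with solutions $X,X'$, such that $F=C-C'$ and $A=X-X'$ satisfy
$$\|F\|_\infty=1,\qquad a:=\|A\|_\infty\ge k^{\gamma(\varepsilon_1)}/12.$$

After exchanging $C$ and $C'$ if necessary, there is a unit vector $v$ with $v^TAv=a$. Put
$$P=vv^T,\qquad\kappa=\eta a>k^{\gamma_0},\qquad b=\eta\,(F\bullet A)/k.$$
Theorem 2.3(i) with $q=2$ gives $|F\bullet A|\le\|F\|_2^2/(1-\varepsilon_1)\le k/(1-\varepsilon_1)$. Hence $|b|\le1$.

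For $N\ge1$ let $n=k+k^2+\dots+k^{N+1}\le2k^{N+1}$. Divide the coordinates into levels $j=0,\dots,N$, where level $j$ consists of $k^j$ blocks of order $k$. For $Y\in S(k)$, let $Y_{(j)}\in S(n)$ have $Y$ in each diagonal block of level $j$ and zeros elsewhere. Put
$$\hat Y=\sum_{j=0}^N\kappa^{-j}Y_{(j)},\qquad\tilde R=\sum_{j=0}^NR_{(j)}.$$

Define a self-adjoint operator $\mathcal E$ on $S(n)$ by
$$\mathcal EY=-\eta\sum_{j=0}^{N-1}k^{-j-1}\Bigl\{(P_{(j+1)}\bullet Y)F_{(j)}+(F_{(j)}\bullet Y)P_{(j+1)}-b\,(P_{(j+1)}\bullet Y)P_{(j+1)}\Bigr\}.$$
Both $P_{(j+1)}$ and $F_{(j)}$ have spectral norm $1$ and trace norm at most $k^{j+1}$. In each of the three sums, different terms lie in different levels. Hence $\|\mathcal EY\|_\infty\le3\eta\|Y\|_\infty$, and the quadratic form
$$f(Y)=\tfrac12\,Y\bullet(Y+\varepsilon_1\tilde RY\tilde R+\mathcal EY)$$
satisfies Condition 2.1 with the given $\varepsilon$.

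Put $C_1=\hat C+\mathcal E\hat X$ and $C_2=\hat C'+\mathcal E\hat X'$. Applying (1) in each block shows that $X_f(C_1)=\hat X$ and $X_f(C_2)=\hat X'$. The distance between these solutions is $\|\hat A\|_\infty=a$.

To compute $C_1-C_2$, observe that
$$P_{(j+1)}\bullet\hat A=\kappa^{-j}k^{j+1}/\eta,\qquad F_{(j)}\bullet\hat A=\kappa^{-j}k^j(F\bullet A)=b\,(P_{(j+1)}\bullet\hat A).$$
The second and third terms of $\mathcal E\hat A$ therefore cancel, leaving $\mathcal E\hat A=-\sum_{j<N}\kappa^{-j}F_{(j)}$. Consequently
$$C_1-C_2=\hat F+\mathcal E\hat A=\kappa^{-N}F_{(N)}.$$
Since $\kappa>k^{\gamma_0}$, the spectral norm of this matrix is at most $n^{-\gamma_0}$ for all large $N$.

The spectral norms of $C_1$ and $C_2$ are at most
$$d=\max\{1,\ \|C\|_\infty+\|X\|_\infty,\ \|C'\|_\infty+\|X'\|_\infty\},$$
which does not depend on $N$. Dividing $C_1$ and $C_2$ by $d$ proves the theorem with $\delta=a/d$. ∎

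## 3. Conclusions

For programs without equality constraints that satisfy Condition 2.1, we have determined in which Schatten norms the stability given by [13, Theorem 2.21] can be improved to a Lipschitz estimate independent of $n$. The criterion is $\sin(\pi/q)>\varepsilon$. In the spectral norm the worst loss has exponent $\arcsin(\varepsilon)/\pi$, and even continuity on bounded data is not uniform in $n$. A logarithmic gap remains, and our upper bounds do not cover equality constraints. This leaves the following problem:

**Problem 3.1.** Decide whether the factor $1+\log n$ in Theorem 2.3(ii) can be removed for $q>1/\gamma$, and find the exponent when the constraints $x_{jj}=1$ $(1\le j\le n)$ are added.
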